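# One Identity for Markov Ranking: A Short Proof of Markov Set and Top Cycle Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of ranking $n$ items from random pairwise comparisons whose underlying preferences may be cyclic. Rajkumar, Ghoshal, Lim and Agarwal (2015) proved that their Parametrized Markov algorithm finds the optimal ranking under a Bradley–Terry–Luce model, and ranks the Markov set and the top cycle first under arbitrary preferences. We give a short, self-contained proof of all three guarantees. The stationarity equations can be rewritten as $\sum_j h_{ij}(\pi_i+\pi_j)=1$. In this form, order preservation takes one line, and a sum of squares replaces Markov chain perturbation theory. The only outside facts used are Hoeffding's inequality and the existence of a stationary distribution. The proof also lowers the required sample size and, for top cycles, the required value of the algorithm's parameter.

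## 1. Introduction

A popular way to rank items from pairwise comparisons is to run a random walk that drifts from losers to winners, and to sort the items by stationary probability. This is the Rank Centrality (RC) algorithm (Negahban et al., 2012). It converges to the optimal ranking under the Bradley–Terry–Luce (BTL) model (Rajkumar & Agarwal, 2014).

Rajkumar et al. (2015) observed that, outside this model, RC can fail to rank first an item that beats every other item. Their Parametrized Markov (PM) algorithm repairs this by first pushing the observed frequencies towards 0 and 1, with a strength set by a parameter $c$. Their main result (Theorems 9–11 of their paper) is that PM keeps the BTL guarantee of RC and, for suitable $c$, ranks the Markov set and the top cycle at the top. Their analysis draws on a general perturbation bound for Markov chains (Cho & Meyer, 2001) and on a concentration lemma from earlier work.

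In this paper we prove that result without either tool. The chains in question are special: the transition rates in the two directions of any pair add up to one. Using this fact at the outset removes any need for condition numbers, ergodicity coefficients, spectral gaps or irreducibility. Table 1 summarizes the comparison. Complete proofs are in the appendix.

*Table 1. The two analyses of PM. Here $k$ is the size of the top cycle; other notation is in Section 2.*

| | Rajkumar et al. (2015) | This paper |
|---|---|---|
| Stability of scores | Cho–Meyer bound | a sum of squares |
| Concentration | quoted lemma, with extra condition $m\ge B_\mu$ | proved directly, no extra condition |
| Dependence of $m$ on $\mu_{\min}$ | $\mu_{\min}^{-2}$ | $\mu_{\min}^{-1}$ |
| $c\ln\widehat\alpha_{\min}$ sufficient for Markov set | $\ln(4n/\beta_2)$ | $\ln(4n/\beta_2)$ |
| $c\ln\widehat\alpha_{\min}$ sufficient for top cycle | $(n+1)\ln(4n)$ | $\ln(4n)+k\ln k$ |

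## 2. Preliminaries and Background

### 2.1. Problem Setup

There are $n\ge2$ items. When $i\ne j$ are compared, $j$ wins with probability $p_{ij}=1-p_{ji}\neq\frac12$. We write $i\succ j$, and say that $i$ beats $j$, if $p_{ij}<\frac12$.

The sample consists of $m$ independent comparisons, each of which involves the pair $i<j$ with probability $\mu_{ij}$. Let $\widehat p_{ij}$ be the fraction of comparisons between $i$ and $j$ won by $j$, or 0 if there are none. Put
$$\mu_{\min}=\min_{i<j}\mu_{ij},\qquad \gamma_{\min}=\min_{i\ne j}\big|p_{ij}-\tfrac12\big|,\qquad \widehat\alpha_{\min}=\min_{i\succ j}\frac{\widehat p_{ji}}{\widehat p_{ij}} .$$
Throughout, $\mu_{\min}>0$ and $\delta\in(0,1]$. We allow $\widehat\alpha_{\min}=\infty$, in which case $1/\ln\widehat\alpha_{\min}$ and $\widehat\alpha_{\min}^{-c}$ are read as 0. Diagonal entries play no role in the algorithms, and **we set $p_{ii}=\widehat p_{ii}=\frac12$.**

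**The PM Algorithm.** The *chain of* a matrix $\mathbf H\in[0,1]^{n\times n}$ moves from $i$ to each $j\ne i$ with probability $h_{ij}/n$, and otherwise stays at $i$. For $1\le c<\infty$, let
$$g_c(p)=\frac{p^c}{p^c+(1-p)^c}.$$
This function is strictly increasing on $[0,1]$ and satisfies $g_c(p)+g_c(1-p)=1$. PM forms $\mathbf H^c=[g_c(\widehat p_{ij})]$, computes a stationary distribution $\boldsymbol\pi^c$ of its chain, and sorts the items by decreasing $\pi^c_i$. RC is the case $c=1$.

### 2.2. Measuring Ranking Performance

A ranking puts a set $W$ *at the top* if every member of $W$ precedes every non-member.

**Pairwise Disagreement.** The pairwise disagreement (PD) error of a ranking is the number of pairs $i\succ j$ for which $j$ precedes $i$.

**Top Cycles.** The top cycle $\mathrm{TC}(\mathbf P)$ is the smallest nonempty set whose members beat all non-members. If it has a single member, that item is the *Condorcet winner*.

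**Copeland and Markov Sets.** The Copeland set consists of the items that beat the most others. For the Markov set, let $h^*_{ij}=\mathbf 1(j\succ i)$ for $i\neq j$, and $h^*_{ii}=\frac12$. Let $\mathbf u$ be the stationary distribution of the chain of $\mathbf H^*$; it is unique by Lemma 3 below. Then $\mathrm{MA}(\mathbf P)=\operatorname{argmax}_i u_i$, and its lead over the other items is
$$\beta_2(\mathbf P)=\max_i u_i-\max_{j\notin \mathrm{MA}(\mathbf P)}u_j .$$
We define $\beta_2(\widehat{\mathbf P})$ in the same way from $\widehat{\mathbf P}$. If $\mathrm{MA}(\mathbf P)=[n]$, every ranking puts it at the top, so we omit this case from statements involving $\beta_2$.

### 2.3. Conditions on the Preference Matrix

We write $\mathbf P\in\mathcal P^{\rm BTL}$ if $p_{ij}=w_j/(w_i+w_j)$ for some positive weights $w_i$. We write $\mathbf P\in\mathcal P^{\rm RLN}$ (restricted low noise) if
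$$a\succ b\implies p_{aj}<p_{bj}\quad\text{for all } j\notin\{a,b\}.$$
Under BTL, $a\succ b$ means $w_a>w_b$, so $\mathcal P^{\rm BTL}\subseteq\mathcal P^{\rm RLN}$. Let $r_{\min}$ be the minimum of $|p_{aj}-p_{bj}|$ over distinct $a,b,j$ (infinite if $n=2$), and let $\rho=\min(r_{\min},\gamma_{\min})$.

## 3. Related Work and Existing Results

The scores used by RC go back to the "fair bets" scores of Daniels (1969) and Moon & Pullman (1970). Refined statistical analyses of RC and its variants include those of Chen et al. (2019), Varma et al. (2020) and Yang & Ma (2026). These works assume the BTL model and so do not cover cyclic preferences. We do not try to match their rates within that model.

Our starting point is the following theorem. We know of no proof other than the original one, and our comparisons are with the account in the body of that paper; we have not consulted its supplementary material. Let
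$$M_0(t)=\max\Big(\frac{512}{t^2\mu_{\min}^2}\ln\frac{4n^2}{\delta},\,B_\mu\Big),\qquad B_\mu=3\Big(\frac{12}{\mu_{\min}^2}+3\Big)\ln\Big(\frac{12}{\mu_{\min}^2}+3\Big).$$

**Theorem 1** (Rajkumar et al., 2015, Theorems 9–11)**.** *Each of the following holds with probability at least $1-\delta$.*

*(a) If $\mathbf P\in\mathcal P^{\rm BTL}$ and $m\ge M_0(\rho)$, then PM minimizes the PD error.*

*(b) If $m\ge M_0(\gamma_{\min})$ and $c\ge\ln(4n/\beta_2(\widehat{\mathbf P}))/\ln\widehat\alpha_{\min}$, then PM puts $\mathrm{MA}(\mathbf P)$ at the top.*

*(c) If $|\mathrm{TC}(\mathbf P)|<n$, $m\ge M_0(\gamma_{\min})$ and $c\ge(n+1)\ln(4n)/\ln\widehat\alpha_{\min}$, then PM puts $\mathrm{TC}(\mathbf P)$ at the top.*

We keep two ideas from the original proof. For (a), the RLN condition survives both sampling and the map $g_c$. For (b) and (c), one should compare $\boldsymbol\pi^c$ with $\mathbf u$. We also use the classical observation that the quadratic form of a tournament matrix does not depend on the tournament, which underlies the eigenvalue bounds of Brauer & Gentry (1968). A stability bound of the same order as our Lemma 3 can be derived from ergodicity coefficients (Seneta, 1988). Our contribution is the direct route through identity (2) below.

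Randomness enters only through the following routine consequence of Hoeffding's inequality. Let
$$M(t)=\frac{1}{t^2\mu_{\min}}\ln\frac{n^2}{\delta},$$
and let $E_t$ be the event that every pair is compared at least once and $|\widehat p_{ij}-p_{ij}|<t$ for all $i,j$.

**Lemma 2.** *If $0<t\le\frac12$ and $m\ge M(t)$, then $\Pr(E_t)\ge1-\delta$.*

## 4. An Identity for Stationary Distributions

Call $\mathbf H\in[0,1]^{n\times n}$ *complementary* if $h_{ij}+h_{ji}=1$ for all $i,j$, including $i=j$. The matrix $\mathbf H^*$ is complementary, and so is $\mathbf H^c$ once every pair has been compared.

A probability vector $\boldsymbol\pi$ is stationary for the chain of $\mathbf H$ exactly when
$$\pi_i\sum_j h_{ij}=\sum_j\pi_jh_{ji}\qquad\text{for all } i. \tag{1}$$
All sums run over $[n]$; the terms with $j=i$ cancel. For complementary $\mathbf H$, substituting $h_{ji}=1-h_{ij}$ on the right gives
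$$\boxed{\ \sum_j h_{ij}(\pi_i+\pi_j)=1\qquad\text{for all } i.\ } \tag{2}$$

**Lemma 3** (Score gaps are stable)**.** *Let $\mathbf H,\mathbf H'$ be complementary, with $|h_{ij}-h'_{ij}|\le\epsilon$ for all $i,j$. Let $\boldsymbol\pi,\boldsymbol\pi'$ be any stationary distributions of their chains. Then for all $a,b$,*
$$\big|(\pi_a-\pi_b)-(\pi'_a-\pi'_b)\big|\le4(n-1)\epsilon .$$

The proof subtracts two copies of (2) and takes the inner product with $\boldsymbol\pi-\boldsymbol\pi'$, upon which the cross terms cancel. The case $\epsilon=0$ shows that the stationary distribution is unique, even if the chain is reducible.

## 5. Recovering Optimal Rankings, Markov Sets and Top Cycles

In each theorem below, a single event of probability at least $1-\delta$ serves for all admissible $c\in[1,\infty)$. Thus $c$ may be chosen after seeing the data.

### 5.1. PM Has Zero PD Error in $\mathcal P^{\rm RLN}$

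**Theorem 4** (PM orders every pair correctly)**.** *Let $\mathbf P\in\mathcal P^{\rm RLN}$ and $m\ge M(\rho/2)$. With probability at least $1-\delta$, the PM ranking has zero PD error for every $c$.*

If $a\succ b$, then with high probability row $a$ of $\mathbf H^c$ is entrywise smaller than row $b$. By (2), this forces $\pi^c_a>\pi^c_b$.

### 5.2. For Large Enough $c$, PM Puts Markov Sets and Top Cycles at the Top

**Theorem 5** (PM recovers the Markov set)**.** *Let $m\ge M(\gamma_{\min})$. With probability at least $1-\delta$, PM puts $\mathrm{MA}(\mathbf P)$ at the top whenever*
$$c\ge\frac{\ln(4n/\beta_2(\widehat{\mathbf P}))}{\ln\widehat\alpha_{\min}} .$$

**Theorem 6** (PM recovers the top cycle)**.** *Let $k=|\mathrm{TC}(\mathbf P)|<n$ and $m\ge M(\gamma_{\min})$. With probability at least $1-\delta$, PM puts $\mathrm{TC}(\mathbf P)$ at the top whenever*
$$c\ge\frac{\ln(4n)+k\ln k}{\ln\widehat\alpha_{\min}} .$$

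Both theorems come from one application of Lemma 3: a lead of $\beta$ under $\mathbf u$ remains a strict lead under $\boldsymbol\pi^c$ once $\widehat\alpha_{\min}^c\ge4n/\beta$. The Markov set leads by $\beta_2(\mathbf P)$, and the top cycle by at least $k^{-k}$.

**Remark** (Theorem 1 follows in full)**.** We have $M(t)\le M(t/2)\le M_0(t)$ and $4nk^k\le(4n)^{n+1}$. Hence Theorems 4, 5 and 6 imply parts (a), (b) and (c) of Theorem 1, respectively.

For a Condorcet winner, Theorem 6 asks only that $\widehat\alpha_{\min}^c\ge4n$. The next example shows that this is within a factor of 8 of what is needed.

**Example 1** (PM can miss the Condorcet winner when $\widehat\alpha_{\min}^c<n/2$)**.** Let $n\ge3$ and $\alpha>1$. Set $p_{1j}=1/(1+\alpha)$ for $j\ge2$, and $p_{ij}=0$ for $2\le i<j$. Item 1 is the Condorcet winner. Run PM on $\widehat{\mathbf P}=\mathbf P$, so that $\widehat\alpha_{\min}=\alpha$, and write $\epsilon=1/(1+\alpha^c)$ and $s=\sum_{i\ge3}\pi^c_i$. Summing (1) over $i\ge3$, and then taking $i=2$, gives
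$$(2-\epsilon)s=(n-2)\epsilon\,\pi^c_1,\qquad(1-\epsilon)\pi^c_2=\epsilon\,\pi^c_1+s .$$
Hence $\pi_1^c>0$ and $\pi^c_2\ge\frac n2\alpha^{-c}\pi^c_1$. So item 2 precedes item 1 whenever $\alpha^c<n/2$.

### 5.3. The Matrix Copeland and Unweighted Markov Algorithms

Rajkumar et al. (2015, Theorems 5–8) also analyze two algorithms that round $\widehat{\mathbf P}$ to a tournament. Matrix Copeland (MC) sorts items by their number of wins in that tournament, and Unweighted Markov (UM) runs RC on it. These guarantees follow from the same ingredients. Let $\gamma_{\rm TC}$ be the minimum of $|p_{ij}-\frac12|$ over $i\in\mathrm{TC}(\mathbf P)$ and $j\notin\mathrm{TC}(\mathbf P)$.

**Corollary 7** (Guarantees for MC and UM)**.** *Each of the following holds with probability at least $1-\delta$.*

*(a) If $m\ge M(\gamma_{\min})$, then UM puts the Markov set and the top cycle at the top, and MC puts the Copeland set at the top. If moreover $\succ$ is acyclic, MC has zero PD error.*

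*(b) If $|\mathrm{TC}(\mathbf P)|<n$ and $m\ge M(\gamma_{\rm TC})$, then MC puts the top cycle at the top.*

## 6. Conclusion

The guarantees of the PM algorithm rest on the relation $h_{ij}+h_{ji}=1$. Substituting it into the stationarity equations yields one identity, from which order preservation, stability and uniqueness of the scores follow by elementary algebra. The argument needs every pair to be compared. It would be interesting to find an equally direct one for incomplete comparison graphs.

## Appendix: Proofs

### A.1. Proof of Lemma 2

Hoeffding's (1963) inequality says that the mean of $s\ge1$ independent Bernoulli($p$) variables differs from $p$ by $t$ or more with probability at most $2e^{-2st^2}$.

A fixed pair $i<j$ is compared $N\sim\mathrm{Binomial}(m,\mu_{ij})$ times. Given $N$, it violates $E_t$ with probability at most $2e^{-2Nt^2}$, a bound that holds trivially when $N=0$. Its failure probability is therefore at most
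$$2\,\mathbb E\,e^{-2Nt^2}=2\big(1-\mu_{ij}(1-e^{-2t^2})\big)^m\le2e^{-m\mu_{\min}t^2}\le\frac{2\delta}{n^2},$$
where we used $1-e^{-x}\ge x/2$ for $x\in[0,1]$. Now sum over the $\binom n2$ pairs. ∎

### A.2. Proof of Lemma 3

Let $\mathbf d=\boldsymbol\pi-\boldsymbol\pi'$ and $\Delta=\max_{i,j}|d_i-d_j|$. Subtracting the two instances of (2) gives
$$\sum_jh_{ij}(d_i+d_j)=\sum_j(h'_{ij}-h_{ij})(\pi'_i+\pi'_j).$$
Multiply by $d_i$ and sum over $i$. On the left, complementarity gives $\sum_{i,j}h_{ij}d_id_j=\frac12(\sum_id_i)^2=0$. On the right, $\mathbf H'-\mathbf H$ is skew-symmetric, so we may pair $(i,j)$ with $(j,i)$. Thus
$$\sum_{i,j}h_{ij}d_i^2=\sum_{i<j}(h'_{ij}-h_{ij})(d_i-d_j)(\pi'_i+\pi'_j).$$
Since $h_{ii}=\frac12$ and $x^2+y^2\ge\frac12(x-y)^2$, the left side is at least $\frac12\sum_id_i^2\ge\Delta^2/4$. Since $\sum_{i<j}(\pi'_i+\pi'_j)=n-1$, the right side is at most $(n-1)\epsilon\Delta$. Hence $\Delta\le4(n-1)\epsilon$. ∎

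### A.3. Proof of Theorem 4

By Lemma 2 we may assume $E_{\rho/2}$. Let $a\succ b$. The difference $p_{bj}-p_{aj}$ is at least $r_{\min}$ for $j\notin\{a,b\}$, and equals $\frac12-p_{ab}\ge\gamma_{\min}$ for $j\in\{a,b\}$. So for every $j$ we have $\widehat p_{aj}<\widehat p_{bj}$, and hence $h^c_{aj}<h^c_{bj}$. If $\pi^c_a\le\pi^c_b$, then (2) would give
$$1=\sum_jh^c_{aj}(\pi^c_a+\pi^c_j)<\sum_jh^c_{bj}(\pi^c_b+\pi^c_j)=1,$$
the inequality being strict because some $\pi^c_j$ is positive. Therefore $\pi^c_a>\pi^c_b$. ∎

### A.4. Proof of Theorems 5 and 6

By Lemma 2 we may assume $E_{\gamma_{\min}}$. Then $\widehat{\mathbf P}$ and $\mathbf P$ induce the same tournament, so $\widehat\alpha_{\min}>1$. For $i\succ j$,
$$|h^c_{ji}-h^*_{ji}|=|h^c_{ij}-h^*_{ij}|=g_c(\widehat p_{ij})\le(\widehat p_{ij}/\widehat p_{ji})^c\le\widehat\alpha_{\min}^{-c}.$$
If $u_a-u_b\ge\beta>0$ and $c\ge\ln(4n/\beta)/\ln\widehat\alpha_{\min}$, Lemma 3 therefore gives
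$$\pi^c_a-\pi^c_b\ \ge\ \beta-4(n-1)\widehat\alpha_{\min}^{-c}\ \ge\ \beta/n\ >\ 0. \tag{3}$$
Taking $\beta=\beta_2(\mathbf P)=\beta_2(\widehat{\mathbf P})$ proves Theorem 5.

For Theorem 6, write $T=\mathrm{TC}(\mathbf P)$. By (3) with $\beta=k^{-k}$, it suffices to show that
$$u_b=0\ \text{ for } b\notin T,\qquad u_a\ge k^{-k}\ \text{ for } a\in T. \tag{4}$$
One step of the chain of $\mathbf H^*$, started from $\mathbf u$, moves mass $\frac kn\sum_{b\notin T}u_b$ into $T$ and none out of it. By stationarity this mass is zero, which is the first claim.

Now relabel so that $T=\{1,\dots,k\}$ and $u_1\ge\dots\ge u_k$. Then $u_1\ge1/k$. Let $1\le s<k$. By minimality of $T$, some item $i>s$ beats some item $j\le s$. This $i$ lies in $T$, since it beats a member of $T$, so row $i$ of $\mathbf H^*$ vanishes outside $T$. As $h^*_{ji}=1$, equation (1) gives
$$u_s\le u_j\le\sum_lu_lh^*_{li}=u_i\sum_lh^*_{il}\le k\,u_{s+1}.$$
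Hence $u_k\ge k^{-(k-1)}u_1\ge k^{-k}$. ∎

### A.5. Proof of Corollary 7

(a) By Lemma 2 we may assume $E_{\gamma_{\min}}$, so the rounded tournament is the true one. UM then sorts by $\mathbf u$. This puts the Markov set at the top by definition, and the top cycle at the top by (4). MC sorts by the true numbers of wins, which puts the Copeland set at the top. If $\succ$ is acyclic, it is transitive, so $a\succ b$ implies that $a$ has more wins than $b$.

(b) By Lemma 2 we may assume $E_{\gamma_{\rm TC}}$, so every pair with exactly one member in the top cycle is rounded correctly. With $k=|\mathrm{TC}(\mathbf P)|$, members of the top cycle then have at least $n-k$ wins, and all other items have at most $n-k-1$. ∎
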